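\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\renewcommand{\SS}{\mathbb{S}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\CLD}{\mathsf{C}^{\mathrm{LD}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\cond}[1]{\textup{(H$_{#1}$)}}

\begin{document}

\title{Exactly When One Transmitting Relay at a Time Is Optimal in Linear Deterministic Half-Duplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies linear deterministic networks in which $n$ single-antenna half-duplex relays connect a source to a destination. It determines exactly when the approximate capacity is attained by a schedule that never has two relays transmitting together. Jain, Cardone and Mohajer gave a sufficient condition for this property. Here it is shown, for every topology and all link strengths, that the property holds if and only if allowing two simultaneous relay transmissions does not raise the rate. In the binary model, this criterion can be tested in time polynomial in $n$ and in the logarithm of the largest link strength. For diamond networks whose source links have distinct positive strengths, and likewise for the destination links, the criterion is made explicit for arbitrary links among the relays. It splits into $n$ regimes with closed-form capacity and schedule, and one boundary case. The previously known condition is the first of these regimes.
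\end{abstract}

\section{Introduction}

A network with $n$ half-duplex relays has $2^n$ states, one for each set of transmitting relays. Its \emph{approximate capacity} is the value of a linear program that divides time among these states. Some $n+1$ states always suffice~\cite{CTK}, but which ones depends on the channel gains. The $n+1$ states with at most one transmitting relay are an attractive choice, since they keep the total relay power low and no two relay signals ever overlap.

Jain, Cardone and Mohajer~\cite{JCM} asked when these states are optimal in the linear deterministic model of a diamond network with interconnected relays. They sort the relays by the strength of the link from the source, and solve the linear system that gives the same value to the $n+1$ cuts respecting this order. Their main theorem says that the solution is an optimal schedule if the system is nonsingular and the time assigned to the state in which all relays listen is nonnegative. It gives no conclusion when this test fails.

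In this work, we give a necessary and sufficient condition. Theorem~\ref{thm:local} shows that one transmitting relay at a time is optimal if and only if two at a time do no better. It covers all single-antenna linear deterministic networks, including those with equal link strengths, missing links, or a direct link from the source to the destination. Thus a question about $2^n$ states is settled by $O(n^2)$ of them, and in the binary model it is decidable in polynomial time.

Theorem~\ref{thm:explicit} lists the optimal regimes when there is no direct link and the links of each of the two hops have distinct positive strengths. Besides the regime of~\cite{JCM}, there are $n-1$ closed-form regimes and one boundary case, and there are no others. In each additional regime, exactly one relay transmits at every instant. Examples show that the test of~\cite{JCM} misses optimal instances for every $n\ge3$, and that the matrix on which it is based does not contain enough information to decide optimality. We also derive a high-SNR version of Theorem~\ref{thm:local} for Gaussian networks.

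\smallskip
\noindent{\bf Related Work.}
The linear deterministic model is due to Avestimehr, Diggavi and Tse~\cite{ADT}. Constant-gap approximations of the Gaussian half-duplex capacity appear in~\cite{ADT,OD,CTKS}. The sufficiency of $n+1$ states was conjectured for diamond networks, and proved for $n\le6$, in~\cite{BFO}. The general proof in~\cite{CTK} reduces the dual program to a chain of cuts, a step that we also use. Explicit or efficiently computable schedules are known for two-relay diamond networks without~\cite{BMK} and with~\cite{JCM2} interconnections, for line networks~\cite{ECFT}, and for certain layered networks~\cite{EPSA}. Submodular minimization was introduced as a way to handle the cut constraints in~\cite{PE,EPSA}.

The closest work is~\cite{JCM}, which extends a condition of~\cite{JECM} for non-interconnected relays. We take from~\cite{JCM} the ordered cuts, the recursions for the first regime, and the use of submodularity in the state to bound large states by small ones. That argument starts from the state in which all relays listen, and hence needs this state to be tight in the dual program. Our main task is to treat networks in which it is not.

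\smallskip
\noindent{\bf Paper Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states the results and the rank properties behind them. Sections~\ref{sec:local} and~\ref{sec:explicit} prove Theorems~\ref{thm:local} and~\ref{thm:explicit}. The remaining proofs are in the appendices.

\section{Notation and System Model}\label{sec:model}

\noindent\emph{Notation:} We write $[i:m]=\{i,\dots,m\}$, which is empty for $i>m$, and $[m]=[1:m]$. A \emph{chain} is a family of sets totally ordered by inclusion. A set function $u$ is \emph{submodular} if $u(X)+u(Y)\ge u(X\cup Y)+u(X\cap Y)$ for all $X,Y$.

The network has a source $s$, a destination $d$ and relays $[n]$. The link from node $j$ to node $i$ has an integer strength $\eta_{ij}\ge0$. We abbreviate $\ell_i=\eta_{is}$ and $r_i=\eta_{di}$, and let $\eta\ge1$ be the largest strength.

A signal is a vector of $\eta$ symbols from a field $\KK$. We identify it with an element of the ring $\LL=\KK[D]/(D^\eta)$, so that multiplication by $D$ is the usual down-shift. The ideals of $\LL$ are generated by the powers of $D$, and therefore form a chain. In \emph{state} $S\subseteq[n]$, the relays in $S$ transmit, and each node $i\in\{d\}\cup([n]\setminus S)$ receives
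\begin{equation}\label{eq:model}
Y_i=\sum_{j\in\{s\}\cup S}h_{ij}X_j,\qquad h_{ij}=c_{ij}D^{\eta-\eta_{ij}}.
\end{equation}
Here $c_{ij}\in\KK$ is nonzero whenever $\eta_{ij}>0$. The \emph{binary model} is the case $\KK=\mathbb F_2$. The model of~\cite{JCM} is the binary model with $\eta_{ds}=0$.

For disjoint $T,R\subseteq[n]$, let $\rho(T,R)$ be the rank over $\KK$ of the map from the inputs of $\{s\}\cup T$ to the outputs of $\{d\}\cup R$. A \emph{cut} $\Omega\subseteq[n]$ is the set of relays placed on the side of the source. Its value in state $S$ is
\begin{equation}\label{eq:f}
f_S^\Omega=\rho\big(S\cap\Omega,\ [n]\setminus(S\cup\Omega)\big).
\end{equation}
A \emph{schedule} $\lambda$ is a probability vector on the states, and a \emph{weighting} $\mu$ is a probability vector on the cuts. A schedule \emph{uses} the states in its support. We put
\[
g_\Omega=\sum_S\lambda_Sf_S^\Omega,\qquad F_\mu(S)=\sum_\Omega\mu_\Omega f_S^\Omega,
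\]
and call $\min_\Omega g_\Omega$ the \emph{rate} of $\lambda$. By linear programming duality, the best rate with at most $\kappa$ relays transmitting at a time is
\begin{equation}\label{eq:LP}
\sC_\kappa=\max_{\lambda:\ \lambda_S=0\text{ for }|S|>\kappa}\ \min_\Omega g_\Omega
=\min_\mu\ \max_{|S|\le\kappa}F_\mu(S).
\end{equation}
The approximate capacity is $\CLD=\sC_n$, and $\sC_1\le\sC_2\le\CLD$. We let
\[
\SS=\{\varnothing,\{1\},\dots,\{n\}\},
\]
and say that \emph{$\SS$ is optimal} if $\sC_1=\CLD$. For a schedule on $\SS$, we write $\lambda_0=\lambda_\varnothing$ and $\lambda_j=\lambda_{\{j\}}$.

\section{Main Results: Necessary and Sufficient Conditions for the Optimality of $\SS$}\label{sec:main}

The first result places no restriction on the link strengths.

\begin{theorem}\label{thm:local}
In every network of the form~\eqref{eq:model}, $\SS$ is optimal if and only if $\sC_1=\sC_2$. In the binary model, one can test this condition, and find an optimal schedule when it holds, in time polynomial in $n$ and $\log\eta$.
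\end{theorem}

The second result concerns networks with $n\ge2$ that satisfy, after relabeling the relays,
\begin{equation}\label{eq:distinct}
\eta_{ds}=0,\qquad 0<\ell_1<\dots<\ell_n,\qquad r_1,\dots,r_n\text{ positive and distinct}.
\end{equation}
The links among the relays are arbitrary. Put $\ell_0=r_0=0$ and $\Delta_i=\ell_i-\ell_{i-1}$. Let $\Omega_i=[i+1:n]$ for $i\in[0:n]$, and let
\[
\gamma_{ij}=f_{\{j\}}^{\Omega_i}-\ell_i,\qquad 0\le i<j\le n.
\]
Proposition~\ref{prop:rank} below gives $\gamma_{ij}\ge\gamma_{0j}=r_j$.

For each $k\in[0:n-1]$, we construct a \emph{$k$th candidate} as follows. Set $m_0=1$, set $m_j=0$ for $j\in[k]$, and compute
\begin{equation}\label{eq:m}
m_j=\frac1{\Delta_j}\Big(\sum_{i=0}^{j-1}\gamma_{ij}m_i-r_k\Big),\qquad j=k+1,\dots,n.
\end{equation}
The candidate is defined when all $m_j$ are nonnegative. With $M=\sum_im_i$, its weighting $\mu^{(k)}$ gives mass $m_i/M$ to $\Omega_i$, and its value is
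\begin{equation}\label{eq:t}
t_k=\frac1M\Big(r_k+\sum_{i=1}^nm_i\ell_i\Big).
\end{equation}
Its time fractions on $\SS$ are
\begin{equation}\label{eq:lambda}
\begin{split}
\lambda_i&=\frac1{\Delta_i}\Big(\ell_i-t_k+\sum_{j>i}\gamma_{ij}\lambda_j\Big),\qquad i=n,n-1,\dots,k+1,\\
\lambda_k&=1-\sum_{j>k}\lambda_j,\qquad\quad \lambda_i=0\quad\text{for }0\le i<k.
\end{split}
\end{equation}
Consider the following conditions.

\smallskip
\noindent\cond{0}: The time fractions of the $0$th candidate are nonnegative. (This candidate is always defined, since all its $m_j$ are positive.)

\smallskip
\noindent\cond{k}, for $k\in[n-1]$: The $k$th candidate is defined, its time fractions are nonnegative, and
\begin{align}
g_\Omega&\ge t_k&&\text{for }\Omega=[n]\setminus\{k\},\ \ [n]\setminus\{k+1\},\ \ [n]\setminus\{k,k+1\},\label{eq:three}\\
F_{\mu^{(k)}}(S)&\le t_k&&\text{for }|S|\le2.\label{eq:pairs}
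\end{align}

\noindent\cond{*}: Some schedule on $\{\{1\},\dots,\{n\}\}$ gives a common value $t_*$ to the cuts $\Omega_0,\ [n]\setminus\{2\},\ \Omega_2,\dots,\Omega_n$, and some weighting $\mu$ of these cuts has $F_\mu(S)\le t_*$ for $|S|\le2$.

\smallskip
Condition \cond{*} is a boundary case. It imposes $n+2$ linear equations on the $n+1$ unknowns $t_*,\lambda_1,\dots,\lambda_n$, so it requires a determinant to vanish.

\begin{theorem}\label{thm:explicit}
Assume~\eqref{eq:distinct}. Then $\SS$ is optimal if and only if at least one of \cond{0},\,\dots,\,\cond{n-1}, \cond{*} holds. Under \cond{k}, $k\in[0:n-1]$, we have $\CLD=t_k$ and the schedule~\eqref{eq:lambda} is optimal. Under \cond{*}, we have $\CLD=t_*$.
\end{theorem}

The test is shorter when the two hops rank the relays in the same order. The following is proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:ordered}
Assume~\eqref{eq:distinct} and $r_1<\dots<r_n$. Then every candidate is defined. Moreover, $\SS$ is optimal if and only if, for some $k\in[0:n-1]$, the numbers~\eqref{eq:lambda} are nonnegative and, if $k\ge1$, satisfy~\eqref{eq:three}. In that case $\CLD=t_k$.
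\end{cor}

\begin{rem}\label{rem:JCM}
Under~\eqref{eq:distinct}, \cond{0} is equivalent to the hypothesis of~\cite[Theorem~1]{JCM}. The matrix $\mathbf P$ of that theorem is the matrix of the system $\sum_j\lambda_j=1$, $g_{\Omega_i}=t$ for $i\in[0:n]$. By Proposition~\ref{prop:cand} below, the $0$th candidate is the only solution. Hence $\det\mathbf P\ne0$, and the sign condition in~\cite{JCM} reads $\lambda_0\ge0$. By~\cite[Proposition~3]{JCM}, this makes the other time fractions nonnegative as well.
\end{rem}

\noindent{\bf Example 1.}
Let $n=3$, $\eta_{ds}=0$, $(\ell_1,\ell_2,\ell_3)=(2,3,4)$ and $(r_1,r_2,r_3)=(1,4,5)$. Let the only link between relays go from relay $1$ to relay $2$, with strength $e$. Then $\gamma_{ij}=r_j$, and the candidates are
\[
\begin{array}{c|c|c}
k&t_k&(\lambda_0,\lambda_1,\lambda_2,\lambda_3)\\ \hline
0&169/45&(-17,30,21,11)/45\\
1&86/23&(0,4,13,6)/23\\
2&4&(0,0,1,0)
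\end{array}
\]
Candidate $0$ has a negative entry, so the test of~\cite{JCM} fails for every $e$. Candidate $2$ violates~\eqref{eq:three}, since $g_{\{1,3\}}=0$. For candidate $1$, the cuts in~\eqref{eq:three} have values $120/23$, $(4\max\{4,e\}+48)/23$ and $86/23$. By Corollary~\ref{cor:ordered}, $\SS$ is optimal if and only if $e\ge10$, and then $\CLD=86/23$. The matrix $\mathbf P$ does not depend on $e$. Thus no condition on $\mathbf P$ alone can characterize the optimality of $\SS$.\hfill$\diamond$

\smallskip
\noindent{\bf Example 2.}
Assume~\eqref{eq:distinct}, with $n\ge3$ and $r_i=\ell_i$ for all $i$. Candidate $n-1$ has $\lambda_{n-1}=\lambda_n=1/2$ and $t_{n-1}=(\ell_{n-1}+\ell_n)/2$. It satisfies~\eqref{eq:three} by Proposition~\ref{prop:rank}(b),(c). Hence $\SS$ is optimal, whatever the links among the relays are. However, \cond{0} fails. Otherwise $\mu^{(0)}$ would be an optimal weighting with positive mass on $\Omega_1$, which would force $g_{\Omega_1}=t_{n-1}$ for this schedule. In fact $g_{\Omega_1}\ge\ell_1+t_{n-1}$.\hfill$\diamond$

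\begin{rem}
Reverse every link and exchange $s$ and $d$. By Proposition~\ref{prop:rank}(d), $f_S^\Omega$ equals the value of the cut $[n]\setminus\Omega$ in the state $[n]\setminus S$ of the reversed network. Applying the theorems to that network therefore characterizes the optimality of the states with at most one listening relay.
\end{rem}

Finally, consider the Gaussian half-duplex network with unit powers, unit noise variances and gains $c_{ij}\snr^{\eta_{ij}/2}$, where the $c_{ij}\in\mathbb C$ and the integers $\eta_{ij}$ are as in~\eqref{eq:model}. Define $\mathsf G_\kappa$ by~\eqref{eq:LP}, with $f_S^\Omega$ replaced by $\log\det(\mathbf I+\mathbf H\mathbf H^\dagger)$, where $\mathbf H$ is the gain matrix across $\Omega$ in state $S$. The Shannon capacity is within $O(n)$ bits of $\mathsf G_n$~\cite{OD,CTKS}. The next result is also proved in Appendix~\ref{app:cor}.

\begin{cor}\label{cor:gauss}
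Fix the $c_{ij}$ and $\eta_{ij}$. The loss $\mathsf G_n-\mathsf G_1$ stays bounded as $\snr\to\infty$ if and only if $\sC_1=\sC_2$ in the network~\eqref{eq:model} over $\KK=\mathbb C$. The bound may depend on the $c_{ij}$ and $\eta_{ij}$.
\end{cor}

\subsection{Properties of the Cut Values}

The first proposition collects rank facts. Parts (a)--(c) are versions of properties used in~\cite{JCM,CTK,PE}, and part (d) is a standard consequence of the Smith normal form. Appendix~\ref{app:rank} proves them in our setting.

\begin{prop}\label{prop:rank}
Let $T,R\subseteq[n]$ be disjoint.
\begin{enumerate}
\item[(a)] The function $\rho$ is nondecreasing in each argument, and $f_S^\Omega$ is submodular in $\Omega$ and in $S$.
\item[(b)] We have $\rho(\varnothing,R)=\max_{i\in R\cup\{d\}}\eta_{is}$. If a relay $b\notin T$ has $\ell_b>\rho(\varnothing,R)$, then $\rho(T,R\cup\{b\})>\rho(T,R)$.
\item[(c)] If $\eta_{ds}=0$ and $j\notin R$, then $\rho(\{j\},R)\ge\rho(\varnothing,R)+r_j$, with equality for $R=\varnothing$.
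\item[(d)] The rank $\rho(T,R)$ is the largest degree of a nonzero minor of the polynomial matrix $[c_{ij}z^{\eta_{ij}}]$ with rows $\{d\}\cup R$ and columns $\{s\}\cup T$. The empty minor counts as $1$.
\end{enumerate}
\end{prop}

By part (a), $F_\mu$ is submodular. Hence, for $T\subseteq S$,
\begin{equation}\label{eq:growth}
F_\mu(S)\le F_\mu(T)+\sum_{j\in S\setminus T}\big(F_\mu(T\cup\{j\})-F_\mu(T)\big).
\end{equation}
We also need the reduction to chains from~\cite{CTK}.

\begin{prop}\label{prop:chain}
For every $\kappa$, the minimum over $\mu$ in~\eqref{eq:LP} is attained by a weighting whose support is a chain.
\end{prop}
\begin{proof}
Among the optimal weightings, take one that maximizes $\sum_\Omega\mu_\Omega|\Omega|^2$. Suppose that two cuts in its support are incomparable. Remove a small mass from each, and add that mass to their union and to their intersection. By submodularity in $\Omega$, no $F_\mu(S)$ increases. The sum $\sum_\Omega\mu_\Omega|\Omega|^2$ strictly increases, a contradiction.
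\end{proof}

\section{Proof of Theorem~\ref{thm:local}}\label{sec:local}

If $\SS$ is optimal, then clearly $\sC_1=\sC_2$. Conversely, suppose that $\sC_1=\sC_2=t$. Fix a schedule $\lambda$ on $\SS$ of rate $t$. By Proposition~\ref{prop:chain}, we can also fix a weighting $\mu$, whose support $\cC$ is a chain, such that
\begin{equation}\label{eq:dual2}
F_\mu(S)\le t\qquad\text{for }|S|\le2.
\end{equation}
Call the relays in $A=\{j\in[n]:\lambda_j>0\}$ \emph{active}, and those in $B=[n]\setminus A$ \emph{idle}.

We seek a weighting $\nu$ with $F_\nu(S)\le t$ for all $S$, since this gives $\CLD\le t$. The proof has three steps. In Section~\ref{sec:idle}, we show that idle relays add nothing to the cuts of $\cC$ in the states that $\lambda$ uses. In Section~\ref{sec:idlestates}, we deduce that, on each such cut, one idle transmitter is as good as many. In Section~\ref{sec:weighting}, we construct $\nu$ by moving mass within $\cC$. The running time is treated in Section~\ref{sec:time}.

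\subsection{Idle Relays in the Used States}\label{sec:idle}

\begin{prop}\label{prop:idle}
Let $\Omega\in\cC$, and let $T$ be a state used by $\lambda$. Then $g_\Omega=t$ and $F_\mu(T)=t$. Moreover,
\begin{equation}\label{eq:inert}
f_{T\cup S}^\Omega=\rho\big(T\cap\Omega,\ A\setminus(\Omega\cup T)\big)\qquad\text{for every }S\subseteq B.
\end{equation}
\end{prop}
\begin{proof}
We have $t\le\sum_\Omega\mu_\Omega g_\Omega=\sum_T\lambda_TF_\mu(T)\le t$, and both inequalities hold term by term. This gives the first two claims. Now~\eqref{eq:growth} and~\eqref{eq:dual2} give $F_\mu(T\cup S)\le t$ for every used $T$ and every $S$.

The right side of~\eqref{eq:inert} equals $f_T^{\Omega\cup B}$, and by monotonicity it is at most the left side. Hence, for $S\subseteq B$,
\[
t\le\sum_\Omega\mu_\Omega\,g_{\Omega\cup B}
=\sum_{\Omega,T}\mu_\Omega\lambda_Tf_T^{\Omega\cup B}
\le\sum_{\Omega,T}\mu_\Omega\lambda_Tf_{T\cup S}^\Omega\le t.
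\]
Equality must therefore hold in every term of positive weight.
\end{proof}

If $\lambda$ uses $\varnothing$, then~\eqref{eq:growth} with $T=\varnothing$ shows that $\nu=\mu$ works. We may therefore assume that no schedule on $\SS$ of rate $t$ uses $\varnothing$. The state $\varnothing$ alone has rate $\eta_{ds}$, so $t>\eta_{ds}$. A state $\{a\}$ alone gives the value $\eta_{ds}$ to the cut $[n]\setminus\{a\}$. It follows that $q=|A|\ge2$.

\subsection{States Consisting of Idle Relays}\label{sec:idlestates}

Define the \emph{level} of a cut $\Omega$ to be $|A\setminus\Omega|$.

\begin{prop}\label{prop:states}
Let $\Omega\in\cC$, $R=A\setminus\Omega$ and $S\subseteq B$.
\begin{enumerate}
\item[(a)] We have $f_S^\Omega=\rho(S\cap\Omega,R)$.
\item[(b)] There is $S'\subseteq S$ with $|S'|\le1$ and $f_S^\Omega=f_{S'}^\Omega$. If $\Omega$ has level at least $3$, then $f_S^\Omega=f_\varnothing^\Omega$.
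\item[(c)] For distinct $a,a'\in A$, we have $f_S^\Omega+f_{\{a,a'\}}^\Omega\le f_{\{a\}}^\Omega+f_{\{a'\}}^\Omega$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $E=S\cap\Omega$.

(a) Fix $a\in A$, and consider the matrix over $\KK$ whose rank is $f_{S\cup\{a\}}^\Omega$. By~\eqref{eq:inert}, deleting the rows and columns of all idle relays preserves its rank. So the rows of the idle receivers lie in the span of the other rows. This remains true after we delete the columns of $a$, if $a\in\Omega$, or add the rows of $a$, if $a\notin\Omega$. The resulting matrix is that of $f_S^\Omega$, and its other rows belong to $\{d\}\cup R$.

(b) We may assume $E\ne\varnothing$. Let $\bh_j=(h_{ij})_{i\in\{d\}\cup R}$. By (a), $f_S^\Omega$ is the dimension over $\KK$ of
\[
V=\LL\bh_s+\sum_{b\in E}\LL\bh_b .
\]
If $R=\varnothing$, the summands are ideals of $\LL$. They form a chain, so one element of $E$ suffices.

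Now let $a\in R$. By~\eqref{eq:inert} with $T=\{a\}$,
\[
\rho(\varnothing,R\setminus\{a\})\le\rho(E,R\setminus\{a\})\le f_{S\cup\{a\}}^\Omega=\rho(\varnothing,R\setminus\{a\}).
\]
Thus, outside coordinate $a$, each $\bh_b$ with $b\in E$ agrees with a multiple of $\bh_s$. Writing $\mathbf e_a$ for the unit vector at $a$, we obtain
\begin{equation}\label{eq:column}
\bh_b=\alpha_{ab}\bh_s+\beta_{ab}\mathbf e_a,\qquad\alpha_{ab},\beta_{ab}\in\LL.
\end{equation}
Hence $V=\LL\bh_s+\sum_{b\in E}\LL\beta_{ab}\mathbf e_a$. Choosing $b$ with the largest ideal $\LL\beta_{ab}$ gives $V=\LL\bh_s+\LL\bh_b$. So $S'=\{b\}$ works.

Suppose finally that $|R|\ge3$. Let $u\in\{d\}\cup R$ maximize $\eta_{us}$, so that every entry of $\bh_s$ is a multiple of $h_{us}$. Choose distinct $a,a'\in R\setminus\{u\}$, and let $b\in E$. Coordinate $u$ of~\eqref{eq:column}, for $a$ and for $a'$, gives $(\alpha_{ab}-\alpha_{a'b})h_{us}=0$. Therefore $\alpha_{ab}\bh_s=\alpha_{a'b}\bh_s$, and so $\beta_{ab}\mathbf e_a=\beta_{a'b}\mathbf e_{a'}$. This forces $\beta_{ab}=0$, and hence $V=\LL\bh_s$.

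(c) Part (a) gives $f_S^\Omega=f_E^\Omega$. Since $E\subseteq\Omega$, monotonicity gives $f_{\{a,a'\}}^\Omega\le f_{E\cup\{a,a'\}}^\Omega$. Submodularity in the state and~\eqref{eq:inert} then give
\[
f_S^\Omega+f_{\{a,a'\}}^\Omega\le f_E^\Omega+f_{E\cup\{a,a'\}}^\Omega
\le f_{E\cup\{a\}}^\Omega+f_{E\cup\{a'\}}^\Omega=f_{\{a\}}^\Omega+f_{\{a'\}}^\Omega.\qedhere
\]
\end{proof}

\subsection{A Weighting That Bounds Every State}\label{sec:weighting}

Consider the polyhedron
\[
\cQ=\big\{\nu\in\mathbb R_{\ge0}^{\cC}:\ F_\nu(\{a\})=t\text{ for all }a\in A\big\},
\]
which contains $\mu$. For $\nu\in\cQ$, Proposition~\ref{prop:idle} gives
\[
t=\sum_{a\in A}\lambda_aF_\nu(\{a\})=\sum_\Omega\nu_\Omega g_\Omega=t\sum_\Omega\nu_\Omega.
\]
As $t>0$, every point of $\cQ$ is a weighting, and $\cQ$ is a polytope. Since it is defined by nonnegativity and $q$ equations, each vertex has at most $q$ nonzero entries.

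Let $\phi(\nu)$ be the maximum of $F_\nu(\{a,a'\})$ over distinct $a,a'\in A$. For $\nu\in\cQ$, $a\in A$ and $b\in B$, equation~\eqref{eq:inert} gives $F_\nu(\{a,b\})=t$. If also $\phi(\nu)\le t$, then~\eqref{eq:growth} with $T=\{a\}$ gives $F_\nu(S)\le t$ for every $S$ containing $a$. It therefore suffices to find $\nu\in\cQ$ such that
\begin{equation}\label{eq:goal}
\phi(\nu)\le t\qquad\text{and}\qquad F_\nu(S)\le t\ \text{ for all }S\subseteq B.
\end{equation}

If some $\nu\in\cQ$ has $\phi(\nu)=t$, apply Proposition~\ref{prop:states}(c) to a maximizing pair. It gives $F_\nu(S)\le2t-t$ for all $S\subseteq B$, and we are done. In the remaining case, since $\phi$ is continuous, $\cQ$ is convex and $\phi(\mu)\le t$, we have
\begin{equation}\label{eq:strict}
\phi(\nu)<t\qquad\text{for all }\nu\in\cQ.
\end{equation}
Because $\cC$ is a chain, we can list $A$ as $a_1,\dots,a_q$ so that every $\Omega\in\cC$ of level $p$ has $A\setminus\Omega=\{a_1,\dots,a_p\}$.

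\begin{lemma}\label{lem:levels}
Under~\eqref{eq:strict}, every $\nu\in\cQ$ has positive mass on each of the levels $2,\dots,q$.
\end{lemma}
\begin{proof}
Suppose that $\nu$ has no mass on level $q$. Then $a_q$ belongs to every cut in its support. Monotonicity gives $F_\nu(\{a_1,a_q\})\ge F_\nu(\{a_1\})=t$, contrary to~\eqref{eq:strict}.

Suppose that $\nu$ has no mass on level $p$, where $2\le p<q$. Write $\{a_p,a_{p+1}\}=\{i,j\}$ with $\ell_i\le\ell_j$. A cut $\Omega$ in the support contains both of $i,j$ or neither. If it contains both, then $f_{\{a_1,i\}}^\Omega\ge f_{\{a_1\}}^\Omega$ by monotonicity. If it contains neither, then it also omits $a_1$. In that case only the source transmits across $\Omega$ in the states $\{a_1\}$ and $\{a_1,i\}$, and $j$ listens in both. The two values are then equal by Proposition~\ref{prop:rank}(b). Thus $F_\nu(\{a_1,i\})\ge t$, again contrary to~\eqref{eq:strict}.
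\end{proof}

\begin{lemma}\label{lem:drop}
Under~\eqref{eq:strict}, some $\nu\in\cQ$ has no mass on level $0$ or no mass on level $1$, and satisfies
\begin{equation}\label{eq:idlepairs}
F_\nu(S)\le t\qquad\text{for all }S\subseteq B\text{ with }|S|\le2.
\end{equation}
\end{lemma}
\begin{proof}
If $\mu$ has no mass on one of these two levels, take $\nu=\mu$. Assume that it has mass on both. By Lemma~\ref{lem:levels}, a vertex of $\cQ$ has at least $q-1$ nonzero entries on levels $2,\dots,q$. So no vertex has mass on both level $0$ and level $1$. Write $\mu$ as a convex combination of vertices, and group them according to whether they have mass on level $0$. This gives
\[
\mu=\theta\nu+(1-\theta)\nu',\qquad 0<\theta<1,\quad\nu,\nu'\in\cQ,
\]
where $\nu$ has no mass on level $1$ and $\nu'$ has none on level $0$.

Every cut $\Omega$ in the support of $\nu'$ omits $a_1$. For $S\subseteq B$, Proposition~\ref{prop:states}(a) and~\eqref{eq:inert} give
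\[
f_S^\Omega=\rho(S\cap\Omega,A\setminus\Omega)\ge\rho\big(\varnothing,A\setminus(\Omega\cup\{a_1\})\big)=f_{\{a_1\}}^\Omega.
\]
Hence $F_{\nu'}(S)\ge t$. If $|S|\le2$, then $F_\mu(S)\le t$, and therefore $F_\nu(S)\le t$.
\end{proof}

Take $\nu$ from Lemma~\ref{lem:drop}. On each level, move all its mass to the smallest cut of $\cC$ of that level. Cuts of $\cC$ of equal level contain the same active relays. So the move keeps $\nu$ in $\cQ$, by~\eqref{eq:inert}, and it preserves~\eqref{eq:idlepairs}, by Proposition~\ref{prop:states}(a). The support of $\nu$ now contains at most two cuts of level at most $2$.

Let $S\subseteq B$. For each of those cuts, take the subset of size at most one given by Proposition~\ref{prop:states}(b), and let $S''$ be the union of these subsets. By Proposition~\ref{prop:states}(a), $f_S^\Omega$ is nondecreasing in $S\subseteq B$. Together with part (b), this gives $f_S^\Omega=f_{S''}^\Omega$ on the whole support of $\nu$. Since $|S''|\le2$, we get $F_\nu(S)=F_\nu(S'')\le t$. With~\eqref{eq:strict}, this proves~\eqref{eq:goal}. Hence $\CLD=t$.

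\subsection{Running Time}\label{sec:time}

Let $\KK=\mathbb F_2$. For $|S|\le2$, the matrix in Proposition~\ref{prop:rank}(d) has at most three columns. It has $O(n^3)$ minors, each a sum of at most six monomials. So $f_S^\Omega$ is an integer in $[0,3\eta]$ that can be computed in time polynomial in $n$ and $\log\eta$.

We now follow the approach of~\cite{PE,EPSA}, using two results from~\cite{GLS}. First, a rational submodular function given by an evaluation oracle can be minimized in polynomial time. Second, a rational linear program whose constraints have polynomial encoding length can be solved exactly in polynomial time, given a polynomial-time separation oracle. For $\kappa\le2$, the maximization in~\eqref{eq:LP} is a linear program with $O(n^2)$ variables. Its cut constraints are separated by minimizing the submodular function $\Omega\mapsto g_\Omega$. Thus $\sC_1$, $\sC_2$ and a schedule attaining $\sC_1$ can be computed in the stated time. This completes the proof of Theorem~\ref{thm:local}.

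\section{Proof of Theorem~\ref{thm:explicit}}\label{sec:explicit}

Throughout this section we assume~\eqref{eq:distinct}. We first identify the equations that the candidates solve. We then derive sufficiency from Theorem~\ref{thm:local}. Lastly, we prove necessity by determining which chains can support an optimal weighting.

\subsection{The Equations Solved by the Candidates}

By Proposition~\ref{prop:rank}(b), $f_\varnothing^{\Omega_i}=\ell_i$. The value $f_{\{j\}}^{\Omega_i}$ is $\ell_i$ for $j<i$, is $\ell_{i-1}$ for $j=i$, and is $\ell_i+\gamma_{ij}$ for $j>i$. So any real numbers $\lambda_0,\dots,\lambda_n$ with sum one satisfy
\begin{equation}\label{eq:gid}
g_{\Omega_i}=\ell_i-\Delta_i\lambda_i+\sum_{j>i}\gamma_{ij}\lambda_j,\qquad i\in[n].
\end{equation}
Likewise, a weighting supported on the cuts $\Omega_i$, with masses $\mu_i$, satisfies
\begin{equation}\label{eq:Fid}
F_\mu(\varnothing)=\sum_i\mu_i\ell_i,\qquad
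F_\mu(\{j\})-F_\mu(\varnothing)=\sum_{i<j}\gamma_{ij}\mu_i-\Delta_j\mu_j,\quad j\in[n].
\end{equation}

\begin{prop}\label{prop:cand}
Suppose that the $k$th candidate is defined. Then $F_{\mu^{(k)}}(\{j\})=t_k$ for $j\in[k:n]$, where $\{0\}$ stands for $\varnothing$. Moreover, the system
\[
\sum_{j\ge k}\lambda_j=1,\qquad\lambda_j=0\ \ (j<k),\qquad g_{\Omega_i}=t\ \ (i\in\{0\}\cup[k+1:n])
\]
has exactly one real solution, namely $t=t_k$ together with~\eqref{eq:lambda}.
\end{prop}
\begin{proof}
The first claim follows by substituting~\eqref{eq:m} and~\eqref{eq:t} in~\eqref{eq:Fid}. It implies that every $\lambda$ satisfying the first two conditions of the system has
\begin{equation}\label{eq:avg}
\frac1M\Big(g_{\Omega_0}+\sum_{i>k}m_ig_{\Omega_i}\Big)=t_k.
\end{equation}
Hence a solution has $t=t_k$, and~\eqref{eq:gid} then forces~\eqref{eq:lambda}. Conversely, \eqref{eq:lambda} and~\eqref{eq:gid} give $g_{\Omega_i}=t_k$ for $i>k$, and~\eqref{eq:avg} then gives $g_{\Omega_0}=t_k$.
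\end{proof}

\subsection{Sufficiency}

We use a variant of the telescoping argument in~\cite[Proposition~6]{JCM}. Suppose that a schedule gives the value $t$ to every member of a chain $[n]=W_0\supset\dots\supset W_p=\varnothing$. For any cut $\Omega$, submodularity gives
\[
g_{\Omega\cap W_{i-1}}-g_{\Omega\cap W_i}\ge g_{(\Omega\cap W_{i-1})\cup W_i}-t,\qquad i\in[p].
\]
The left sides sum to $g_\Omega-t$. So the schedule has rate $t$, provided that every cut lying between two consecutive members of the chain has value at least $t$. This proviso is automatic for a chain with $n+1$ members.

Under \cond{0} or \cond{*}, the chain has $n+1$ members, so the schedule has rate $t_0$ or $t_*$, respectively. Under \cond{k} with $k\ge1$, we use the chain $\Omega_0,\Omega_{k+1},\dots,\Omega_n$. Only the cuts containing $\Omega_{k+1}$ need to be checked. The relays in $[k-1]$ never transmit, so adding them to a cut only removes receivers and cannot raise its value. This leaves $[n]$ and the three cuts in~\eqref{eq:three}. Hence the rate is $t_k$.

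In each case, some weighting bounds all states of size at most two by the rate just found. This is part of \cond{*}, and of \cond{k} for $k\ge1$. For \cond{0}, it follows from Proposition~\ref{prop:cand} and~\eqref{eq:growth} with $T=\varnothing$. So $\sC_1$ and $\sC_2$ both equal that rate, and by Theorem~\ref{thm:local} so does $\CLD$.

\subsection{Necessity}

Suppose that $\sC_1=\CLD=t$. Sharing time equally between $\varnothing$ and $\{n\}$ gives rate at least $\min\{\ell_n,r_n\}/2$, so $t>0$. Fix a schedule $\lambda$ on $\SS$ of rate $t$. By Proposition~\ref{prop:chain}, fix a weighting $\mu$ whose support $\cC$ is a chain and for which $F=F_\mu$ satisfies $F(S)\le t$ for all $S$. Define $A$ and $B$ as in Section~\ref{sec:local}. Proposition~\ref{prop:idle} applies whether or not $\lambda$ uses $\varnothing$.

Let $w_j=\sum_{\Omega\ni j}\mu_\Omega$. Since $\cC$ is a chain, its members are exactly the sets $\{j:w_j>\theta\}$ with $0\le\theta<1$.

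\begin{lemma}\label{lem:B}
Let $b\in B$. Then $w_b\le w_a$ for all $a\in A$. If $\Omega\in\cC$ omits $b$, then $A\setminus\Omega$ contains two relays with labels larger than $b$.
\end{lemma}
\begin{proof}
If $w_b>w_a$, some $\Omega\in\cC$ contains $b$ and omits $a$. Proposition~\ref{prop:rank}(c) gives $f_{\{a,b\}}^\Omega\ge f_{\{a\}}^\Omega+r_b$, which contradicts~\eqref{eq:inert}.

Now let $\Omega\in\cC$ omit $b$, and let $T$ be a used state. By~\eqref{eq:inert}, adding $b$ to the receivers $A\setminus(\Omega\cup T)$ does not raise the rank. By Proposition~\ref{prop:rank}(b) and~\eqref{eq:distinct}, these receivers include a relay $a>b$. Repeating the argument with $T=\{a\}$ gives a second such relay.
\end{proof}

\begin{lemma}\label{lem:order}
Let $a\in A$ and $w_i>w_a$. Then $w_i<1$, and every relay $j\notin\{a,i\}$ with $w_j\le w_i$ satisfies $j<i$.
\end{lemma}
\begin{proof}
Suppose that $w_i=1$, or that some such $j$ has $j>i$. On the cuts containing $i$, we have $f_{\{a,i\}}^\Omega\ge f_{\{a\}}^\Omega$. By Proposition~\ref{prop:rank}(c), the inequality is strict on the cut $\{u:w_u>w_a\}\in\cC$.

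A cut of $\cC$ that omits $i$ exists only if $w_i<1$, and it then omits $a$ and $j$ too. Since $\ell_j>\ell_i$, Proposition~\ref{prop:rank}(b) gives $f_{\{a,i\}}^\Omega=f_{\{a\}}^\Omega$ on such a cut. Thus $F(\{a,i\})>F(\{a\})=t$, a contradiction.
\end{proof}

Let $\omega=\min_jw_j$ and $K=\{j:w_j=\omega\}$. We claim that $\omega<1$. Otherwise $\cC=\{[n]\}$, and $F$ takes the distinct values $0,r_1,\dots,r_n$ on $\SS$. Then $\lambda$ uses a single state $\{a\}$, and $g_{[n]\setminus\{a\}}=0<t$, a contradiction.

It follows that $[n]\setminus K\in\cC$. The second part of Lemma~\ref{lem:B}, applied to this cut, shows that $K$ contains an active relay. The first part then gives $B\subseteq K$. Applying the second part to the largest idle label, we obtain the following fact:
\begin{equation}\label{eq:K}
\text{if $B\ne\varnothing$, then $K$ contains two active relays with labels larger than $\max B$.}
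\end{equation}
We distinguish two cases.

\smallskip
\noindent$\bullet$ \emph{Case $|K|\ge2$.} By~\eqref{eq:K}, $K$ contains two active relays, whether or not $B$ is empty. Let $i\notin K$, and let $j\ne i$ have $w_j\le w_i$. Lemma~\ref{lem:order}, with an active $a\in K\setminus\{j\}$, gives $j<i$ and $w_i<1$. Hence $K=[k+1]$ for some $k\in[n-1]$, and
\[
\omega=w_{k+1}<w_{k+2}<\dots<w_n<1.
\]
So $\mu$ has mass $\omega$ on $\Omega_0$, positive masses $\mu_{k+1},\dots,\mu_n$ on $\Omega_{k+1},\dots,\Omega_n$, and no other mass.

Relay $k+1$ is active by~\eqref{eq:K}. Thus~\eqref{eq:Fid} gives
\[
0\le t-F(\varnothing)=\omega r_{k+1}-\Delta_{k+1}\mu_{k+1},
\]
and so $\omega>0$. For $j\in[k]$, equation~\eqref{eq:Fid} gives $F(\{j\})=F(\varnothing)+\omega r_j$. These values are distinct, so at most one relay in $[k]$ is active. Therefore $K$ has exactly two active relays. By~\eqref{eq:K} they are $k$ and $k+1$, and $A=[k:n]$. Also $t=F(\varnothing)+\omega r_k>F(\varnothing)$, so $\lambda_0=0$.

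For $j>k$, we now have $F(\{j\})-F(\varnothing)=\omega r_k$. Comparing~\eqref{eq:Fid} with~\eqref{eq:m} gives $\mu_j=\omega m_j$ by induction on $j$. Hence the $k$th candidate is defined, and $\mu=\mu^{(k)}$. Every cut of $\cC$ has value $t$, so Proposition~\ref{prop:cand} shows that $t=t_k$ and that $\lambda$ is given by~\eqref{eq:lambda}. Inequalities~\eqref{eq:three} and~\eqref{eq:pairs} hold by the choice of $\lambda$ and $\mu$. Thus \cond{k} holds.

\smallskip
\noindent$\bullet$ \emph{Case $K=\{a\}$.} By~\eqref{eq:K}, all relays are active. By Lemma~\ref{lem:order}, the $w_j$ are less than $1$. They are also distinct, because a tie between $i,j\ne a$ would give both $j<i$ and $i<j$. List the relays by increasing $w_j$. From the third place on, each relay has two active relays strictly below it. By Lemma~\ref{lem:order}, its label exceeds all earlier labels. The order is therefore $1,2,3,\dots,n$ or $2,1,3,\dots,n$.

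Next, $\omega>0$. Otherwise every cut of $\cC$ omits $a$, so $f_{\{a\}}^\Omega\le f_\varnothing^\Omega$ on $\cC$, with strict inequality on $[n]\setminus\{a\}$. This would give $t=F(\{a\})<F(\varnothing)$, which is impossible. Hence $\cC$ has $n+1$ members, each of value $t$.

For the first order, $\cC=\{\Omega_0,\dots,\Omega_n\}$. By Proposition~\ref{prop:cand}, $\lambda$ is the $0$th candidate, so \cond{0} holds.

For the second order, $\cC$ is the chain in \cond{*}. Each of its cuts that omits relay $1$ also omits relay $2$. So $f_{\{1\}}^\Omega\ge f_\varnothing^\Omega$ throughout $\cC$, with strict inequality on $[n]$. Hence $F(\varnothing)<t$ and $\lambda_0=0$, and \cond{*} holds. This completes the proof of Theorem~\ref{thm:explicit}.

\appendices

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

(a) Monotonicity holds because a submatrix cannot have larger rank. For submodularity, we recall a standard argument (see, e.g.,~\cite{Murota}). Let $\mathbf N$ be a matrix over $\KK$ with row set $J$, and consider its submatrix with rows $U$ and columns $W$. The rank of this submatrix, plus $|J\setminus U|$, is the rank of the columns of $[\mathbf I\ \ \mathbf N]$ indexed by $J\setminus U$ in the first block and by $W$ in the second. The rank of a set of columns is submodular, and therefore
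\[
\rho(T_1,R_1)+\rho(T_2,R_2)\ge\rho(T_1\cup T_2,R_1\cap R_2)+\rho(T_1\cap T_2,R_1\cup R_2).
\]
Substituting~\eqref{eq:f} gives submodularity in $\Omega$ and in $S$.

(b) Let $L=\max_{i\in R\cup\{d\}}\eta_{is}$. The source inputs that produce zero at all of $R\cup\{d\}$ are the multiples of $D^L$. Hence $\rho(\varnothing,R)=L$. If $\ell_b>L$, take $X_s=D^L$ and all other inputs zero. This produces zero at $R\cup\{d\}$ and a nonzero output at $b$. So adding $b$ strictly reduces the kernel.

(c) Project the image of the map onto coordinate $d$. Since $h_{ds}=0$, the range of the projection is $\LL h_{dj}$, which has dimension $r_j$. Its kernel contains the image of the source alone, which has dimension $\rho(\varnothing,R)$. For $R=\varnothing$, the kernel is zero.

(d) Regard $[c_{ij}D^{\eta-\eta_{ij}}]$ as a matrix over the power series ring $\KK[[D]]$. Let $D^{e_1},D^{e_2},\dots$, with $e_1\le e_2\le\cdots$, be the nonzero entries of its Smith normal form. Reduction modulo $D^\eta$ gives
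\[
\rho(T,R)=\sum_i\max\{\eta-e_i,0\}=\max_{p\ge0}\big(p\eta-e_1-\dots-e_p\big).
\]
The sum $e_1+\dots+e_p$ is the least order in $D$ of a nonzero $p\times p$ minor. Multiplying the matrix by $D^{-\eta}$ and putting $z=1/D$ turns a $p\times p$ minor of order $e$ into a polynomial of degree $p\eta-e$. This proves (d).

\section{Proofs of Corollaries~\ref{cor:ordered} and~\ref{cor:gauss}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:ordered}]
For $j>k$, we have $\gamma_{0j}m_0-r_k=r_j-r_k>0$. So~\eqref{eq:m} gives $m_j>0$ by induction, and every candidate is defined.

Next we show that~\eqref{eq:pairs} always holds. The function $G(S)=\sum_{i>k}m_if_S^{\Omega_i}$ is submodular, and $Mt_k=r_k+G(\varnothing)$. By~\eqref{eq:m} and~\eqref{eq:Fid},
\[
G(\{j\})-G(\varnothing)=-\max\{r_j-r_k,0\}\le0,\qquad j\in[n].
\]
Let $S$ be nonempty, with largest element $j$. Then $f_S^{\Omega_0}=r_j$, and submodularity gives
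\[
MF_{\mu^{(k)}}(S)=r_j+G(S)\le r_j+G(\varnothing)-\max\{r_j-r_k,0\}\le Mt_k.
\]
For $S=\varnothing$, the bound is immediate.

Finally, \cond{*} implies \cond{1}. The schedule in \cond{*} solves the system of Proposition~\ref{prop:cand} for $k=1$, so it is that candidate and $t_*=t_1$. It has rate $t_*$ by the sufficiency proof, so it satisfies~\eqref{eq:three}. The claim now follows from Theorem~\ref{thm:explicit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
By the Cauchy--Binet formula, $\det(\mathbf I+\mathbf H\mathbf H^\dagger)$ is the sum of the squared moduli of all square minors of $\mathbf H$, including the empty one. Proposition~\ref{prop:rank}(d), with $z=\sqrt{\snr}$, gives
\[
\log\det(\mathbf I+\mathbf H\mathbf H^\dagger)=f_S^\Omega\log\snr+O(1).
\]
There are finitely many states and cuts, so $\mathsf G_\kappa=\sC_\kappa\log\snr+O(1)$. Hence $\mathsf G_n-\mathsf G_1$ stays bounded if and only if $\sC_1=\CLD$. By Theorem~\ref{thm:local}, this is equivalent to $\sC_1=\sC_2$.
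\end{proof}

\end{document}
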